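# AN O(n²T) ALGORITHM FOR THE ONE-MACHINE TOTAL TARDINESS PROBLEM

Claude

*Autonomous unpublished manuscript*

An exact algorithm is given for sequencing $n$ jobs with integer data on one machine so that total tardiness is minimum. Let $T$ be the total processing time and $q\le n$ the number of distinct due dates. Fisher showed that a Lagrangian relaxation of this problem can be solved in $O(nT)$ steps. We solve the problem itself in $O(nqT)$ steps and $O(nT)$ storage, improving Lawler's bound of $O(n^4T)$ by a factor of at least $n^2$. Weights are allowed, provided a shorter job never has a smaller weight. The algorithm rests on a decomposition in which fewer than $2n$ subproblems end at any one time. For unit weights it also gives a $(1+\varepsilon)$-approximation in $O(n^4/\varepsilon)$ steps. For arbitrary weights we show that Fisher's Lagrangian problem, with none of its precedence constraints deleted, can be solved in $(nT)^{1+o(1)}\log U$ steps when its costs are integers of absolute value at most $U$.

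## 1. Introduction

In the one-machine total tardiness problem, $n$ jobs must be performed one after another starting at time 0. Job $j$ has a positive integer processing time $p_j$, an integer due date $d_j$ and a positive weight $w_j$. If it is completed at time $C$ it costs $f_j(C)=w_j\max(C-d_j,0)$. We seek a sequence of least total cost. The weights are called *agreeable* if $p_j<p_k$ implies $w_j\ge w_k$. The classical case, in which all weights equal 1, is of this kind and is already NP-hard [3]. We write $T=\sum_j p_j$ and let $q$ be the number of distinct due dates.

Fisher [6] approached the problem through a relaxation. He priced out the machine constraints, derived a partial order on the jobs from the rules of Emmons [5], and thinned that order until each job had at most one immediate successor. His main theorem is that the resulting Lagrangian problem can be solved in $O(nT)$ steps. This gives a lower bound, and the remaining gap is closed by enumeration.

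Lawler [10] then gave an exact algorithm for agreeable weights which takes $O(n^4T)$ steps. As far as we know, this has remained the best pseudopolynomial bound even for unit weights; see the survey [8] and the recent paper [1]. Lazarev and Werner [12] obtained $O(n^2T)$ in the special case where processing times and due dates are oppositely ordered. Lawler [11] also derived an approximation scheme with running time $O(n^7/\varepsilon)$. This was improved by Kovalyov [9], and then by Koulamas [7] to $O(n^5\log n+n^5/\varepsilon)$.

Our main result, Theorem 3.3, is that for agreeable weights all the constraints which Fisher relaxed can be kept at the price of a factor $q$ in his bound. An optimal sequence is found in $O(nqT)$ steps, and hence in $O(n^2T)$ steps. The table we compute has $O(nT)$ entries, as Fisher's does, compared with $O(n^3T)$ for Lawler's. When the number of due dates is bounded, the optimum is obtained within the bound Fisher proved for a single Lagrangian problem.

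We follow Lawler in splitting the problem at its longest job. His decomposition, and its refinement by Potts and Van Wassenhove [14], never place that job ahead of its position in due date order. We do allow this, so that the due date at which the other jobs are divided always equals the completion time of the longest job. We also remove jobs which can be placed last without being tardy, an idea due to Elmaghraby [4]. The new observations are that each remaining subproblem is determined by the time interval it occupies, and that fewer than $2n$ of these intervals have a given right end.

Two further results are proved. For unit weights we obtain an approximation scheme taking $O(n^4/\varepsilon)$ steps. For arbitrary weights, where our recursion does not apply, we remove the thinning from Fisher's theorem. With integer costs bounded by $U$, the Lagrangian problem for the complete Emmons order is solved in $(nT)^{1+o(1)}\log U$ steps. The minimum cut reduction of Möhring, Schulz, Stork and Uetz [13], combined with the flow algorithm of [2], gives $((n+m)T)^{1+o(1)}\log U$ for an order with $m$ immediate precedences, and $m$ can be $n^2/4$. Our contribution there is to eliminate the dependence on $m$.

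Section 2 gives the decomposition. In Section 3 the recursion is derived and the exact algorithm is analyzed. Section 4 gives the approximation algorithm, and Section 5 treats the Lagrangian problem. An arithmetic operation, a comparison or an array access counts as one step. All bounds are worst-case bounds, and we report no computational experiments.

## 2. Normalization and sequencing

In Sections 2–4 the weights are agreeable, and the jobs are indexed so that

$$p_1\le\cdots\le p_n,\qquad w_1\ge\cdots\ge w_n .$$

We also assume $1\le d_j\le T$. Lowering a larger due date to $T$ changes no cost. Raising a smaller one to 1 subtracts the same nonnegative constant from the cost of every sequence, so optimal and $(1+\varepsilon)$-optimal sequences for the modified problem retain these properties in the original one.

Let $C_j$ denote the completion time of job $j$. The following is a variant of Lawler's decomposition theorem. The two exchanges in its proof are standard [5, 10].

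**Theorem 2.1.** *Let a nonempty set $J$ of jobs be processed consecutively from time $t$, and let $k$ be the largest index in $J$. There is an optimal sequence in which each $j\in J\setminus\{k\}$ precedes $k$ if and only if $d_j\le C_k$.*

**Proof.** Take an optimal sequence in which $C_k$ is as large as possible. Suppose some $j$ follows $k$ and has $d_j\le C_k$, and interchange $j$ and $k$. Since $p_j\le p_k$, only job $k$ is delayed. In terms of the old completion times, $j$ now finishes by $C_k$ and $k$ finishes at $C_j$. The cost of $j$ falls by at least $w_j(C_j-C_k)$, and the cost of $k$ rises by at most $w_k(C_j-C_k)$. Since $w_j\ge w_k$, the new sequence is optimal, contrary to the choice of $C_k$. Hence every job $j$ following $k$ has $d_j>C_k$.

If some $j$ precedes $k$ and has $d_j>C_k$, move it to the position just after $k$. It is on time there and no other job is delayed, so the sequence is still optimal. Since $C_k$ decreases, it is still true that all jobs following $k$ are due after $C_k$. Each move reduces the number of jobs before $k$, so repeating it leads to the required sequence. ∎

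## 3. Derivation and solution of the recursion

All times in this section are integers. For $0\le k\le n$ let

$$P_k(t)=\sum\{p_j:\ j\le k,\ d_j\le t\}.$$

An interval $[t,e]$ with $0\le t<e\le T$ will be called *balanced* if, for some $k$,

$$P_k(e)-P_k(t)=e-t. \tag{3.1}$$

In that case we put $J(t,e)=\{j\le k:\ t<d_j\le e\}$. This set is obtained by listing the jobs due in $(t,e]$ in order of index and taking the initial part which exactly fills the interval. It therefore does not depend on which $k$ is used in (3.1). We put $J(t,t)=\emptyset$. Note that $[0,T]$ is balanced and that $J(0,T)$ contains all the jobs.

We will compute a quantity $c(t,e)$ which turns out to be the least cost of processing $J(t,e)$ from time $t$. Fix a balanced interval $[t,e]$, let $k$ be the largest index in $J(t,e)$, and define

$$h(x)=t+P_{k-1}(x)-P_{k-1}(t),\qquad t\le x\le e.$$

This is the time at which the jobs of $J(t,e)\setminus\{k\}$ due by $x$ would be finished if they were performed first. The function $h$ is nondecreasing, with $h(t)=t$ and $h(e)=e-p_k$.

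Call $\tau\in[t,e]$ *admissible* if $h(\tau)+p_k=\tau$. In particular $e$ is admissible. By Theorem 2.1 only admissible completion times need be considered for job $k$. For admissible $\tau$, let $s(\tau)$ be the largest $s\in[t,\tau]$ with $h(s)=s$. Then $t\le s(\tau)<\tau\le e$. The recursion is $c(t,t)=0$ and

$$c(t,e)=\min_{\tau\text{ admissible}}\bigl\{c(t,s(\tau))+f_k(\tau)+c(\tau,e)\bigr\}. \tag{3.2}$$

Lemma 3.2 will show that each interval on the right is balanced or a single point.

First we count the balanced intervals. Let $\delta_1<\dots<\delta_q$ be the distinct due dates, and put $\delta_0=0$ and $\delta_{q+1}=T+1$. The times $x$ with $\delta_l\le x<\delta_{l+1}$ form *segment* $l$, and for these times we write $g(x)=l$. Every $P_k$ is constant on each segment. Let $S_i=p_1+\dots+p_i$, with $S_0=0$. For $1\le x\le T$ let $i(x)$ be the least $i$ with $S_i\ge x$. Define the *rank* of a balanced interval by

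$$r(t,e)=i(e-t)+g(e)-g(t).$$

Since $(t,e]$ contains a due date, $2\le r(t,e)\le n+q$.

**Lemma 3.1.** *If $[t,e]$ and $[t',e]$ are balanced and $t<t'$, then $r(t,e)>r(t',e)$. Hence at most $n+q-1$ balanced intervals end at $e$.*

**Proof.** We have $i(e-t)\ge i(e-t')$ and $g(t)\le g(t')$, so only the case $g(t)=g(t')$ needs attention. In this case the same jobs are due in $(t,e]$ and in $(t',e]$. Thus $J(t',e)$ is a proper initial part of $J(t,e)$, and it omits the largest index $k$ of $J(t,e)$.

Let $i=i(e-t)$. From $J(t,e)\subseteq\{1,\dots,k\}$ we get $S_k\ge e-t$. Hence $k\ge i$ and $p_k\ge p_i$. It follows that

$$e-t'\le e-t-p_k\le S_i-p_i=S_{i-1},$$

and so $i(e-t')<i$. ∎

We may therefore store $c(t,e)$ in position $(e,r(t,e))$ of an array with $T$ rows and $n+q$ columns.

**Exact algorithm**

*Step 1.* Tabulate $g(x)$, $i(x)$ and all values $P_k(\delta_l)$. Set $e=0$.

*Step 2.* Increase $e$ by 1. For $l=g(e)-1,\dots,0$, and within this loop for each $k$ with $\delta_l<d_k\le e$ in increasing order, compute

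$$t=e-P_k(e)+P_k(\delta_l).$$

Whenever $t$ lies in segment $l$, perform step 3. When the loops are finished, go to step 4.

*Step 3.* For $m=l,\dots,g(e)$ do the following.

- Compute $h_m=t+P_{k-1}(\delta_m)-P_{k-1}(\delta_l)$.
- If $h_m$ lies in segment $m$, set $s=h_m$.
- If $\tau=h_m+p_k$ lies in segment $m$, evaluate $c(t,s)+f_k(\tau)+c(\tau,e)$.

Store the least value found as $c(t,e)$, together with $k$ and the pair $s,\tau$ which gave it.

*Step 4.* If $e<T$, go to step 2. Otherwise output the sequence $\sigma(0,T)$. Here $\sigma(t,t)$ is empty, and $\sigma(t,e)$ is formed from the stored $k,s,\tau$ as

$$\sigma(t,s),\ \ M,\ \ k,\ \ \sigma(\tau,e), \tag{3.3}$$

where $M$ is the set $\{j<k:\ s<d_j\le\tau\}$ arranged in order of due date.

By (3.1), step 2 finds each balanced interval ending at $e$ exactly once, along with the largest index $k$ in $J(t,e)$. It finds them in order of decreasing $t$. The values needed in step 3 are therefore available, since $s<e$ and $\tau>t$.

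On the part of segment $m$ lying in $[t,e]$, the function $h$ has the constant value $h_m$, and $t\le h_m\le e-p_k$. In that segment $h_m$ is the only possible solution of $h(x)=x$, and $h_m+p_k$ is the only possible admissible time. The first pass of step 3 sets $s=t$, and $s$ equals $s(\tau)$ whenever an admissible $\tau$ is met. Hence step 3 evaluates (3.2).

Next we count steps. Since $T\ge n$, the initial sorting and step 1 take $O(nT)$ steps. For each $e$, step 2 makes at most $nq$ tests. By Lemma 3.1 it calls step 3 fewer than $2n$ times, and each call takes $O(q)$ steps. In step 4 every use of (3.3) places a different job $k$, so the sequence is assembled in $O(n^2)$ steps from a list of the jobs sorted by due date. The total is $O(nqT)$ steps and $O(nT)$ storage.

The next lemma and theorem show that the sequence produced is optimal.

**Lemma 3.2.** *Let $[t,e]$ be balanced, let $k$ be the largest index in $J(t,e)$, let $\tau$ be admissible, and let $s=s(\tau)$.*

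*(a) Each of $[t,s]$ and $[\tau,e]$ is balanced or a single point, and*

$$J(t,s)=\{j<k:\ t<d_j\le s\},\qquad J(\tau,e)=\{j<k:\ \tau<d_j\le e\}.$$

*(b) If the jobs of $M=\{j<k:\ s<d_j\le\tau\}$ are processed from time $s$ in order of due date, they fill $[s,\tau-p_k]$ and none is tardy.*

**Proof.** We have $h(s)-h(t)=s-t$ and $h(e)-h(\tau)=e-\tau$. These are the equations (3.1) for the two intervals, with $k-1$ in place of $k$. This proves (a).

The total processing time of $M$ is $h(\tau)-h(s)=\tau-p_k-s$. Let $s'$ be the largest time in $[t,\tau]$ with $h(s')\ge s'$. Since $h(\tau)<\tau$ we have $s'<\tau$, and

$$s'\le h(s')\le h(s'+1)\le s'.$$

Thus $h(s')=s'$, so $s'=s$ and $h(x)<x$ for $s<x\le\tau$. A job $j\in M$ is completed no later than $s+h(d_j)-h(s)=h(d_j)$, which is less than $d_j$. This proves (b). ∎

**Theorem 3.3.** *For agreeable weights, and in particular for unit weights, the exact algorithm finds an optimal sequence in $O(nqT)$ steps with $O(nT)$ storage.*

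**Proof.** Only optimality remains to be shown. Let $v(t,e)$ be the least cost of processing $J(t,e)$ from time $t$. We prove by induction on $e-t$ that $\sigma(t,e)$ is a sequence of $J(t,e)$ whose cost, when started at $t$, is $c(t,e)=v(t,e)$. This is clear for $e=t$.

Let $[t,e]$ be balanced. By Lemma 3.2 the four parts of (3.3) partition $J(t,e)$ and occupy the intervals

$$[t,s],\quad[s,\tau-p_k],\quad[\tau-p_k,\tau],\quad[\tau,e].$$

The second part costs nothing. By the induction hypothesis, $\sigma(t,e)$ therefore costs $c(t,e)$, and so $v(t,e)\le c(t,e)$.

For the reverse inequality, take the optimal sequence for $J(t,e)$ given by Theorem 2.1, and now let $\tau=C_k$. The jobs before $k$ are exactly those with $j<k$ and $t<d_j\le\tau$. Hence $\tau=h(\tau)+p_k$, and $\tau$ is admissible.

The jobs after $k$ form $J(\tau,e)$ and start at $\tau$, so they cost at least $v(\tau,e)$. The jobs before $k$ start at $t$ and include $J(t,s(\tau))$. Deleting the others and closing the gaps cannot increase the cost, so the jobs before $k$ cost at least $v(t,s(\tau))$. By the induction hypothesis and (3.2),

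$$v(t,e)\ge c(t,s(\tau))+f_k(\tau)+c(\tau,e)\ge c(t,e).$$

The theorem follows on taking $[t,e]=[0,T]$. ∎

As an illustration, take four jobs with unit weights, processing times $(1,2,3,4)$ and due dates $(8,6,5,4)$. For $[0,10]$ we have $k=4$. The admissible times are 4 and 10, both with $s=0$, so $c(0,10)=\min\{c(4,10),\,6\}$. For $[4,10]$ we have $k=3$, and the only admissible time is 10, with $s=6$ and $M=\{1\}$. Finally $J(4,6)=\{2\}$ and $c(4,6)=0$. Hence $c(0,10)=c(4,10)=5$, and the sequence produced is $4,2,1,3$.

## 4. Approximation algorithm

Lemma 3.1 holds for each right end separately, so time is saved whenever right ends can be excluded. Let $z^*$ denote the optimal value, and let

$$E=\{\delta_1,\dots,\delta_q\}\cup\{t\in\{1,\dots,T\}:\ P_n(t)\ge t\}.$$

**Lemma 4.1.** *In every optimal sequence, $C_j\ge d_j$ implies $C_j\in E$. If the weights are positive integers, then $|E|\le z^*+2q$.*

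**Proof.** The case $C_j=d_j$ is immediate, so suppose $C_j>d_j$. If an earlier job were due after $C_j$, moving it to the position just after $j$ would leave it on time, delay no other job and strictly reduce the cost of $j$. Hence all jobs completed by $C_j$ are due by $C_j$, and $P_n(C_j)\ge C_j$.

If $P_n(t)>t$, then some job in the optimal sequence has $d_j\le t<C_j$. The number of such $t$ is at most $\sum_j\max(C_j-d_j,0)\le z^*$. The equation $P_n(t)=t$ has at most one solution in each of the segments $1,\dots,q$, and no positive solution in segment 0. Adding the $q$ due dates gives the bound. ∎

**Theorem 4.2.** *For agreeable positive integer weights, an optimal sequence can be found in $O(n^2(z^*+n))$ steps.*

**Proof.** Run the exact algorithm only for $e\in E$, noting that $T\in E$. Read $c(t,s)$ as $\infty$ when $t<s$ and $s\notin E$. No computed value decreases under this change.

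Consider a balanced interval $[t,e]$ which the unmodified algorithm uses in assembling its optimal sequence. The last job of $\sigma(t,e)$ finishes at $e$ and is due by $e$, so $e\in E$ by Lemma 4.1. By induction on length, all these intervals keep their values. In particular $c(0,T)=z^*$, and by Lemma 3.2 step 4 returns a sequence of that cost.

It remains to dispense with tables of length $T$. The points of $E$ in segment $l\ge1$ are consecutive integers beginning with $\delta_l$, and the last of them is determined by $P_n(\delta_l)$ and $\delta_{l+1}$. Given a time and its segment, we can therefore test membership in $E$ and find its position in $E$ in constant time. The segments of $e$, $t$, $s$ and $\tau$ are known when these times are generated.

During one execution of step 3, $s-t$ is nondecreasing and $e-\tau$ is decreasing over the admissible $\tau$. The values $i(s-t)$, $i(e-\tau)$ and $i(e-t)$ needed for the ranks can thus be found by three scans of $S_1,\dots,S_n$. Each interval takes $O(n)$ steps, and the total is $O(n^2|E|)$. ∎

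We now assume unit weights and apply scaling, as in [11]. Let $0<\varepsilon\le1$, and let $D$ be the maximum tardiness of a sequence in due date order. Such a sequence minimizes maximum tardiness (Jackson's rule), so $D\le z^*\le nD$.

**Scaling algorithm**

*Step 1.* If $D=0$, output the due date order and stop. Otherwise set $K=D$.

*Step 2.* Put $p'_j=\lfloor p_j/K\rfloor$ and $d'_j=\lceil d_j/K\rceil$. Find an optimal sequence $\sigma_K$ for these data, with value $z_K$, by placing the jobs with $p'_j=0$ first and applying Theorem 4.2 to the others.

*Step 3.* If $z_K\ge2n^2/\varepsilon$, output $\sigma_K$ and stop. Otherwise halve $K$ and go to step 2.

**Theorem 4.3.** *For unit weights and $0<\varepsilon\le1$, the scaling algorithm finds a sequence of total tardiness at most $(1+\varepsilon)z^*$ in $O(n^4/\varepsilon)$ steps.*

**Proof.** Let $z(\sigma)$ and $z'(\sigma)$ be the values of a sequence under the original and the scaled data, and let $C'_j$ denote scaled completion times. For every job,

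$$0\le(C_j-d_j)-K(C'_j-d'_j)\le(n+1)K.$$

Hence $Kz'(\sigma)\le z(\sigma)\le Kz'(\sigma)+2n^2K$ for all $\sigma$, and so

$$Kz_K\le z^*\le z(\sigma_K)\le K(z_K+2n^2). \tag{4.1}$$

If the test in step 3 succeeds, (4.1) gives $z(\sigma_K)\le(1+\varepsilon)Kz_K\le(1+\varepsilon)z^*$. If it fails, (4.1) gives $z^*/K<4n^2/\varepsilon$.

The ratio $z^*/K$ starts between 1 and $n$ and doubles in each round. There are therefore $O(\log(2n/\varepsilon))$ rounds, and the sum of $z^*/K$ over all of them is $O(n^2/\varepsilon)$. By Theorem 4.2 and (4.1), a round takes $O(n^2(z^*/K+n))$ steps. The total is $O(n^4/\varepsilon+n^3\log(2n/\varepsilon))=O(n^4/\varepsilon)$. ∎

## 5. Solution of the complete Lagrangian problem

In this section the weights need not be agreeable, and the conventions of Section 2 are dropped. Given a partial order on the jobs, let $\beta_j$ and $\alpha_j$ be the sets of all predecessors and all successors of $j$, and put

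$$a_j=\sum_{i\in\beta_j}p_i,\qquad b_j=T-p_j-\sum_{i\in\alpha_j}p_i .$$

The tests used in [6] for placing $j$ before $k$ are

$$w_j\ge w_k,\quad p_j\le p_k,\quad d_j\le\max(a_k+p_k,\,d_k); \tag{5.1}$$

$$w_j\ge w_k,\quad p_j>p_k,\quad d_j\le d_k,\quad b_j+p_j\le d_k+p_k; \tag{5.2}$$

$$b_j+p_j\le d_k. \tag{5.3}$$

Fisher's sequencing algorithm starts from the empty order. It repeatedly adds an unrelated pair which passes one of the tests, together with the pairs implied by transitivity, and it stops when no unrelated pair passes. We call any outcome of this process an *Emmons order*.

For an Emmons order, let $\bar X$ be the set of integer vectors of start times satisfying $a_j\le x_j\le b_j$ for all $j$ and

$$x_k\ge x_j+p_j\qquad\text{for all }k\text{ and all }j\in\beta_k. \tag{5.4}$$

This set contains $(a_1,\dots,a_n)$. We wish to minimize $\sum_jL_j(x_j)$ over $\bar X$. For the Lagrangian problem with multipliers $u_t$,

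$$L_j(x)=f_j(x+p_j)+\sum_{t=x+1}^{x+p_j}u_t,$$

but we allow any integer-valued functions $L_j$. Rational data are brought to this form by multiplying by a common denominator.

Since [6] retains only part of (5.4), the bound obtained from $\bar X$ is at least as strong for every $u$. The number of constraints discarded in [6] can be large. Let $n$ be even, $d_j=0$ and $p_j=j$, with $w_j=n+j$ for $j\le n/2$ and $w_j=j$ otherwise. An unrelated pair can pass only (5.1), and it does so exactly when $j\le n/2<k$. There are $n^2/4$ immediate precedences, of which [6] keeps at most $n/2$.

The next lemma shows that (5.4) nevertheless has a short description. The auxiliary variables are constructed by a known device for coordinatewise orders, used for example in Stout's rendezvous graphs [15]. The point to be checked is that the outcome of the iterative process above can be described coordinatewise.

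**Lemma 5.1.** *For an Emmons order on $n\ge2$ jobs, the constraints (5.4) in the definition of $\bar X$ can be replaced by $O(n\log^5n)$ constraints of the forms $y\ge x_j+p_j$ and $x_k\ge y$, where the $y$ are auxiliary integer variables in $[0,T]$. Given the order, these constraints can be found in $O(n^2)$ steps.*

**Proof.** Let $\pi_j$ be the position of $j$ in a linear extension of the order. Let $\Gamma$ consist of the pairs $(j,k)$ with $\pi_j<\pi_k$ which pass one of (5.1)–(5.3) for the final values of $a$ and $b$. By the stopping rule the two jobs of such a pair are related, and since $\pi_j<\pi_k$ we have $j\in\beta_k$.

During the process each $a_k$ can only increase and each $b_j$ can only decrease. A pair which was added because it passed a test therefore passes it at the end, and belongs to $\Gamma$. Thus the order is the transitive closure of $\Gamma$, and it suffices to impose (5.4) on $\Gamma$.

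Now $\Gamma$ is a union of three relations. Each is defined by at most five inequalities of the form $\xi_j\le\eta_k$ or $\xi_j<\eta_k$, where $\xi_j$ depends only on $j$ and $\eta_k$ only on $k$. For each inequality, sort the $2n$ numbers $\xi_j,\eta_k$. Among equal numbers put the $\xi$'s first if the inequality is weak, and last if it is strict. Code each number by its position, written with $\lambda=\lceil\log_2 2n\rceil$ binary digits. The inequality holds for $(j,k)$ if and only if, for some string $\omega$, the code of $\xi_j$ begins with $\omega0$ and the code of $\eta_k$ begins with $\omega1$.

A *label* $\ell$ consists of one of the three relations and a string for each of its inequalities. Let $A_\ell$ contain the jobs whose $\xi$-codes all begin with the corresponding strings followed by 0. Let $B_\ell$ contain the jobs whose $\eta$-codes all begin with these strings followed by 1. Then

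$$\Gamma=\bigcup_\ell A_\ell\times B_\ell,$$

and each job lies in at most $3\lambda^5$ sets $A_\ell$ and at most $3\lambda^5$ sets $B_\ell$.

For each label with both sets nonempty, introduce a variable $y_\ell$. Require $y_\ell\ge x_j+p_j$ for $j\in A_\ell$, and $x_k\ge y_\ell$ for $k\in B_\ell$. These constraints imply (5.4) on $\Gamma$. Conversely, any $x\in\bar X$ satisfies them with $y_\ell=\max_{j\in A_\ell}(x_j+p_j)\le T$.

Computing $a$, $b$ and $\pi$ takes $O(n^2)$ steps. Listing the labels of every job and sorting them takes $n(\log n)^{O(1)}$ steps. ∎

We use the following consequence of Theorem 1.1 of van den Brand et al. [2]. In a network with $m$ arcs and integer capacities at most $W\ge2$, a maximum flow, and hence a minimum cut, can be found deterministically in $m^{1+o(1)}\log W$ steps.

**Theorem 5.2.** *Given an Emmons order and integer costs with $|L_j(x)|\le U$, where $U\ge2$, a minimizer of $\sum_jL_j(x_j)$ over $\bar X$ can be found deterministically in $(nT)^{1+o(1)}\log U$ steps.*

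**Proof.** The case $n=1$ is trivial. Otherwise apply Lemma 5.1, giving the auxiliary variables zero cost. We obtain $N=O(n\log^5n)$ variables $x_v$ with ranges $[a_v,b_v]\subseteq[0,T]$, and $O(n\log^5n)$ constraints of the form $x_{v'}\ge x_v+p$.

Following [13], we form a network with nodes $(v,t)$. The node $(v,t)$ is identified with the source if $t\le a_v$, and with the sink if $t>b_v$. For each $v$ and $a_v\le t\le b_v$ we include:

- an arc from $(v,t)$ to $(v,t+1)$ of capacity $L_v(t)+U$;
- an arc from $(v,t+1)$ to $(v,t)$ of infinite capacity;
- for each constraint $x_{v'}\ge x_v+p$, an arc from $(v,t)$ to $(v',t+p)$ of infinite capacity.

The arcs of the second kind force the source side of a finite cut to have the form $\{(v,t):t\le x_v\}$ with $a_v\le x_v\le b_v$. Such a cut contains no arc of the third kind exactly when $x$ satisfies the constraints, and its capacity is then $\sum_vL_v(x_v)+NU$. A minimum cut therefore gives an optimal $x$.

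Since a feasible $x$ exists, infinite capacities may be replaced by $2NU+1$. The network has $O(nT\log^5n)$ arcs, and $n^2\le nT$. The bound now follows from the result of [2]. ∎
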